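# Rounding of general convex sets by a cross-polytope and a cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every convex body in $R^n$ has an affine image which contains the unit $l_1$-ball and lies in the $l_\infty$-ball of radius $\beta$, where $\beta$ is an absolute constant. This extends Auerbach's lemma to sets without central symmetry, for which the known estimates give a power of $\ln n$. No other pair of $l_p$-balls has this property. Consequently, every convex body has an ellipsoidal rounding of radius $O(n)$ which is certified by $2n$ points and $2n$ linear inequalities. For a well-bounded body given by separation and linear optimization oracles, such a rounding can be found in randomized polynomial time in the real-number model. The proof is based on a general principle: if a normalized Gaussian matrix is sufficiently close in the spectral norm to each of two symmetric convex sets, then fixed multiples of these sets contain a matrix and its inverse transpose.

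**Keywords:** Convex sets, ellipsoidal rounding, Auerbach basis, isotropic position, random matrices, oracle algorithms.

## 1 Introduction

**Motivation.** To round a convex set is to find coordinates in which it lies between two simple sets of comparable size. By John's theorem [8], a convex body $K\subset R^n$ lies between two concentric homothetic ellipsoids with ratio $n$, and with ratio $\sqrt n$ if it is centrally symmetric. We call this ratio the *radius* of the rounding. Intermediate degrees of symmetry are treated in [24]. Khachiyan [11] and Nesterov [19] compute such ellipsoids for polytopes, and in [19] the radius determines the efficiency of gradient methods in relative scale.

The schemes of [19] stop after maximizing a Euclidean norm over $K$. This test needs an explicit description of the set, such as a list of its vertices. In general, convexity allows us to check two simpler things: that $K$ contains a given point, and that it satisfies a given linear inequality. The rounding adapted to these two tests is

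$$v+TB_1\ \subseteq\ K\ \subseteq\ v+\beta\,TB_\infty, \tag{1.1}$$

where $B_p$ is the unit $l_p$-ball and $T$ is a nonsingular matrix. It is verified by $2n$ tests of each kind, and it implies an ellipsoidal rounding of radius $\beta n$.

For centrally symmetric sets, (1.1) holds with $\beta=1$. This is Auerbach's lemma (see [23]), which is proved by maximizing $\det T$ one column at a time. Without symmetry that argument breaks down, since a vertex of the cross-polytope cannot be moved without moving the opposite vertex or the center. Applying the lemma to a symmetrization of $K$ guarantees only $\beta=n$.

Better bounds follow from estimates for the mean values of the gauge and the support function of $K$. Rudelson [21] bounded the product of these means by $n^{1/3}$ times a power of $\ln n$. For the isotropic position, the results of E. Milman [16] and of Bizeul and Klartag [2] bound it by a power of $\ln n$. By concentration of measure, a random orthonormal basis then satisfies (1.1) with $\beta$ equal to a power of $\ln n$. To our knowledge, no bound independent of $n$ was available. Improving the mean-value estimates cannot produce one, because for the regular simplex a random basis gives $\beta$ of order $\ln n$. The good bases of a simplex resemble Hadamard matrices.

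In this paper we remove the dependence on dimension.

**Theorem 1** *There is an absolute constant $\beta$ such that every convex body $K\subset R^n$ satisfies (1.1) with some nonsingular $T$ and with $v$ equal to its centroid.*

We do not estimate $\beta$; the value given by our proof is very large. The proof uses the solution of the slicing problem [12] and the majorizing measure theorem [22].

There are two difficulties. The $n$ chords forming the cross-polytope must have a common midpoint. Also, the columns of $T$ and the rows of $T^{-1}$ must satisfy convex constraints simultaneously, and this joint condition is not convex. We first show that a random rotation is close, in the spectral norm, to each of the two constraint sets. Then we correct the two approximations until they become exactly biorthogonal.

**Contents.** In Section 2 we approximate a Gaussian vector by chords of $K$ centered at the centroid (Section 2.1) and by directions in which $K$ has small width (Section 2.2). In Section 2.3 we pass from vectors to matrices. Section 3 presents the correction scheme, which applies to general symmetric convex sets of matrices. In Section 4 we prove Theorem 1, derive its consequences, and show how to compute the rounding.

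**Notation.** A convex body is a compact convex set with nonempty interior. It is *isotropic* if the uniform distribution on it has mean zero and covariance $I$. A set $P$ is *symmetric* if $P=-P$. Its support function is $\xi_P(x)=\sup_{s\in P}\langle s,x\rangle$. The Euclidean norm of a vector is $|x|$.

All matrices are of size $n\times n$, with inner product $\langle A,B\rangle=\mathrm{tr}\,A^TB$ and singular values $\sigma_1\ge\dots\ge\sigma_n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\mathrm{dist}$ and $\mathrm{dist}_F$ for distances in the first two norms.

The vector $g\in R^n$ and the matrix $G$ have independent standard Gaussian entries. For a bounded set $\mathcal S$ of matrices, $w(\mathcal S)=E\,\xi_{\mathcal S}(G)$. For a random variable $f$, $\|f\|_{L_p}=(E|f|^p)^{1/p}$. The letters $c$, $C$, $n_0$ denote positive absolute constants, which may change from line to line.

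We use Gaussian concentration, the bound $E\|G\|\le2\sqrt n$, and the fact that marginals and convolutions of log-concave densities are log-concave. We also need the following known results.

- **(F1)** An isotropic body satisfies $B_2\subseteq K\subseteq(n+1)B_2$ [9]. If $S$ is uniform on it, then $\|\langle u,S\rangle\|_{L_p}\le Cp|u|$ for $p\ge2$ (Borell's lemma, see [3]).
- **(F2)** There is an absolute constant $L$ such that every log-concave probability density on $R^k$ with covariance $I$ is bounded by $L^k$ (Klartag and Lehec [12]; see [3] for the passage from bodies to densities).
- **(F3)** Let $O_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,g)$. This operator multiplies Hermite polynomials of degree $d$ by $\rho^d$. If $1<q\le p$ and $\rho^2\le\frac{q-1}{p-1}$, then $\|O_\rho f(g)\|_{L_p}\le\|f(g)\|_{L_q}$ [18].
- **(F4)** Let $b\ge1$, and let $R$ have independent columns $r_1,\dots,r_n$. Assume that $\|\langle u,r_i\rangle\|_{L_p}\le bp|u|$ for all $u$, $i$ and $p\ge2$, and that $\Pr(\max_i|r_i|>b\sqrt n)\le e^{-\sqrt n}$. Then $\|R\|\le Cb\sqrt n$ with probability at least $1-2e^{-c\sqrt n}$ (Theorem 1 in [1]).
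- **(F5)** For a nonempty bounded set $\mathcal S$ of matrices there are finite sets $\mathcal N_j$, $j\ge0$, with at most $2^{2^j}$ elements, such that $\sum_j2^{j/2}\mathrm{dist}_F(N,\mathcal N_j)\le C_1w(\mathcal S)$ for all $N\in\mathcal S$. Here $C_1$ is an absolute constant [22].
- **(F6)** If $U$ is uniform on $SO(n)$, $n\ge3$, and $\varphi$ is $\ell$-Lipschitz in the Frobenius norm, then $\Pr(|\varphi(U)-E\varphi(U)|>s)\le2e^{-cns^2/\ell^2}$ (see Chapter 5 in [15]).

## 2 Gaussian models of convex sets

Let $P\subset R^n$ be a symmetric convex body and $\kappa\ge1$. We call a Borel map $x:R^n\to P$ a *$\kappa$-model* of $P$ if

$$Ex(g)=0,\qquad \|\langle u,x(g)\rangle\|_{L_p}\le\kappa p|u|\quad\forall u\in R^n,\ p\ge2, \tag{2.1}$$

and its *linear part* $\Lambda(x)=E\,x(g)g^T$ satisfies

$$\sigma_n(\Lambda(x))\ge1/\kappa. \tag{2.2}$$

Note that (2.2) holds if $\langle\Lambda(x)u,u\rangle\ge|u|^2/\kappa$ for all $u$.

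In Sections 2.1 and 2.2 the body $K$ is isotropic. We construct models of the two sets

$$P_1(K)=K\cap(-K),\qquad P_2(K)=\{a\in R^n:\ \xi_{K-K}(a)\le n\}.$$

Let $S$ and $S'$ be independent and uniform on $K$, and let

$$Y=\tfrac12(S-S'),\qquad Z=\tfrac12(S+S').$$

The pair $(Y,Z)$ is uniform on the convex set $\{(y,z):z\pm y\in K\}$. Both vectors have mean zero, and the covariance of $Y$ is $\frac12I$.

### 2.1 Chords centered at the centroid

Conditioning on the midpoint of a random chord is a classical way of measuring symmetry (see [17]). We need a version which controls every projection of the chord. Denote by $h$ the differential entropy, and let $Y_{\le k}=(Y^{(1)},\dots,Y^{(k)})$.

**Lemma 1** *In any orthonormal coordinates, and for every $k=1,\dots,n$,*

$$h(Y_{\le k}\,|\,Z)\ge-k\ln(2L). \tag{2.3}$$

**Proof:**
Let $\pi_k$ be the density of the first $k$ coordinates of $S$. The density of $(Y,Z)$ is $2^n\pi_n(z+y)\pi_n(z-y)$. Hence the conditional density $f_k(\cdot\,|z)$ of $Y_{\le k}$ given $Z=z$ is even and log-concave, and it attains its maximum at the origin. By Jensen's inequality,

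$$h(Y_{\le k}|Z)\ \ge\ -E\ln f_k(0|Z)\ \ge\ -\ln Ef_k(0|Z).$$

Integrating the joint density over $z$ and the last $n-k$ coordinates of $y$, we get

$$Ef_k(0|Z)=2^k\int_{R^k}\pi_k^2\ \le\ (2L)^k,$$

where the inequality follows from (F2). $\square$

**Lemma 2** *The set $P_1(K)$ has a $\kappa$-model with an absolute constant $\kappa$.*

**Proof:**
Let $\mathcal X$ be the set of Borel maps $x:R^n\to P_1(K)$ such that $Ex(g)=0$ and $\|\langle u,x(g)\rangle\|_{L_p}\le\|\langle u,S\rangle\|_{L_p}$ for all $u$ and $p\ge2$. This set is convex. By (F1), its elements satisfy (2.1) with an absolute constant. Let $c_0=(2L\sqrt{2\pi e})^{-1}$. We claim that

$$\text{for every }W\succeq0\text{ with }\mathrm{tr}\,W=1\text{ there is }x\in\mathcal X\text{ with }\langle W,\Lambda(x)\rangle\ge c_0. \tag{2.4}$$

Choose orthonormal coordinates in which $W$ is diagonal, with entries $w_1\ge\dots\ge w_n\ge0$. We couple $Y$ with a Gaussian vector by Knothe's triangular map [13], conditionally on $Z$. Let $F_i$ be the conditional distribution function of $Y^{(i)}$ given $(Z,Y_{\le i-1})$, let $\Phi$ be the standard normal distribution function, and define

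$$g^{(i)}=\Phi^{-1}(F_i(Y^{(i)})),\quad i=1,\dots,n.$$

Conditionally on $(Z,Y_{\le i-1})$, the variable $g^{(i)}$ is standard normal. Therefore $g$ is a standard Gaussian vector independent of $Z$.

Set $x(g)=E[Y|g]$. Since $Z\pm Y\in K$ and $E[Z|g]=0$, we have $\pm x(g)\in K$. The moment bounds follow from Jensen's inequality. Thus $x\in\mathcal X$, and $\Lambda_{ii}(x)=E\,Y^{(i)}g^{(i)}$.

Fix the value of $(Z,Y_{\le i-1})$. Then $Y^{(i)}$ has a log-concave density on a bounded interval. Hence $Y^{(i)}=q(g^{(i)})$ for a bounded increasing $C^1$-function $q$. For a standard normal variable $\gamma$ we have

$$E\,q(\gamma)\gamma=E\,q'(\gamma)\ \ge\ \exp\big(E\ln q'(\gamma)\big)=\frac{e^{h(q(\gamma))}}{\sqrt{2\pi e}}.$$

Averaging over the condition and applying Jensen's inequality, we obtain

$$\Lambda_{ii}(x)\ge(2\pi e)^{-1/2}\exp h(Y^{(i)}|Z,Y_{\le i-1}).$$

By the arithmetic-geometric mean inequality, the chain rule for entropy, and (2.3),

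$$\frac1k\sum_{i=1}^k\Lambda_{ii}(x)\ \ge\ (2\pi e)^{-1/2}\exp\Big(\frac1k\,h(Y_{\le k}|Z)\Big)\ \ge\ c_0,\quad k=1,\dots,n.$$

Letting $w_{n+1}=0$, we conclude that

$$\langle W,\Lambda(x)\rangle=\sum_{k=1}^n(w_k-w_{k+1})\sum_{i=1}^k\Lambda_{ii}(x)\ge c_0 .$$

This proves (2.4).

The symmetric parts of the matrices $\Lambda(x)$, $x\in\mathcal X$, form a convex set. Suppose that it does not meet the open convex set $\{M=M^T:M\succ\frac{c_0}2I\}$. Then separation gives $W\succeq0$ with $\mathrm{tr}\,W=1$ and $\langle W,\Lambda(x)\rangle\le c_0/2$ for all $x\in\mathcal X$, which contradicts (2.4). Hence some $x\in\mathcal X$ satisfies (2.2) with $\kappa=2/c_0$. $\square$

### 2.2 Directions of small width

For the second set we use the logarithmic gradient of a smoothed density. The proof combines the Cramér–Rao inequality with the homothety argument of Rogers and Shephard [20].

**Lemma 3** *For $n\ge n_0$, the set $P_2(K)$ has a $\kappa$-model with an absolute constant $\kappa$.*

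**Proof:**
Let $g$ be independent of $Y$, and let $e^{-\psi}$ be the density of $V=Y+g$. The function $\psi$ is smooth, even and convex, and

$$0\preceq\nabla^2\psi(v)=I-\mathrm{Cov}(Y|V=v)\preceq I.$$

Define $a(z)=E\,\nabla\psi(Y+z)$. This map is odd and 1-Lipschitz. Hence $|a(z)|\le|z|$, and by Gaussian concentration $\|\langle u,a(g)\rangle\|_{L_p}\le C\sqrt p\,|u|$.

Integration by parts gives

$$\Lambda(a)=E\nabla^2\psi(V)=E\,\nabla\psi(V)\nabla\psi(V)^T,\qquad E\,\nabla\psi(V)V^T=I.$$

The covariance of $V$ is $\frac32I$. Thus the Cauchy–Schwarz inequality implies

$$\Lambda(a)\succeq\tfrac23I. \tag{2.5}$$

Let us estimate the width of $K$ in the direction $a(z)$. The density $f(y)$ of $Y$ is proportional to the volume of $K_y=\{z:z\pm y\in K\}$. Fix $d\in K-K$. The set $K_{d/2}$ is nonempty, and $K_{y/2+d/4}\supseteq\frac12(K_y+K_{d/2})$. Therefore $f(\frac y2+\frac d4)\ge2^{-n}f(y)$. Denoting the density of $g$ by $\phi$, we get

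$$e^{-\psi(d/4)}=2^{-n}\int f\big(\tfrac y2+\tfrac d4\big)\phi\big(\tfrac y2\big)dy\ \ge\ 4^{-n}\int f(y)\phi(y)dy=4^{-n}e^{-\psi(0)}.$$

Since $\psi$ is convex and minimal at the origin, for any $v$ we have

$$\tfrac14\langle\nabla\psi(v),d\rangle\le\psi(\tfrac d4)-\psi(v)+\langle\nabla\psi(v),v\rangle\le n\ln4+|v|^2.$$

Substituting $v=Y+z$ and averaging, we obtain

$$\xi_{K-K}(a(z))\le4\big(n\ln4+\tfrac n2+|z|^2\big). \tag{2.6}$$

Now let $x(z)=\frac1{24}a(z)$ if $|z|^2\le4n$, and $x(z)=0$ otherwise. By (2.6), $x(z)\in P_2(K)$. This map is odd and satisfies (2.1). Finally, for $n\ge n_0$,

$$\|24\Lambda(x)-\Lambda(a)\|\le E\big[|g|^2\,1_{\{|g|^2>4n\}}\big]\le\tfrac16 .$$

In view of (2.5), $\sigma_n(\Lambda(x))\ge\frac1{48}$. $\square$

### 2.3 Approximation of a Gaussian matrix

A model is only required to be correlated with $g$. We now show that, after a dilation of the set, correlation can be turned into approximation. Denote by $[P]$ the set of matrices whose columns all belong to $P$.

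**Lemma 4** *For every $\kappa\ge1$ and $\delta>0$ there are $t=t(\kappa,\delta)\ge1$ and $n_1=n_1(\delta)$ with the following property. If $n\ge n_1$ and $P\subset R^n$ has a $\kappa$-model, then*

$$E\,\mathrm{dist}(G,\,t[P])\le\delta\sqrt n. \tag{2.7}$$

**Proof:**
First we normalize the linear part. Let $x$ be the model and $B=\frac1\kappa\Lambda(x)^{-1}$, so that $\|B\|\le1$. Define

$$y(z)=\kappa\,E\,x\big(Bz+(I-BB^T)^{1/2}g'\big)\in\kappa P,$$

where $g'$ is an independent copy of $g$. The vector $\tilde g=Bg+(I-BB^T)^{1/2}g'$ is standard Gaussian, and $E[g|\tilde g]=B^T\tilde g$. Hence

$$Ey(g)=0,\qquad\Lambda(y)=\kappa\Lambda(x)B=I,\qquad\|\langle u,y(g)\rangle\|_{L_p}\le\kappa^2p|u|.$$

Next we damp the nonlinear part. Fix $\eta\in(0,1/e)$ and set

$$\rho=\frac\eta{8\kappa^2},\qquad t=\frac\kappa\rho,\qquad r(z)=z-\frac1\rho O_\rho y(z).$$

Then $z-r(z)\in tP$. For a unit vector $u$, write $\langle u,y(z)\rangle=\langle u,z\rangle+f(z)$. The Hermite expansion of $f$ starts from degree two, and $\langle u,r\rangle=-\frac1\rho O_\rho f$.

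Let $p\ge2$ and $s=\rho\sqrt{p-1}$. If $s\le1$, then (F3) gives

$$\|O_\rho f\|_{L_p}\le\|O_sf\|_{L_2}\le s^2\|f\|_{L_2}\le2\kappa^2\rho^2p.$$

If $s>1$, we apply (F3) with $q=1+s^2\le2\rho^2p$:

$$\|O_\rho f\|_{L_p}\le\|f\|_{L_q}\le\kappa^2q+\sqrt q\le4\kappa^2\rho^2p.$$

In both cases,

$$\|\langle u,r(g)\rangle\|_{L_p}\le\tfrac12\eta p,\qquad\text{and therefore}\qquad E|r(g)|^2\le\eta^2n. \tag{2.8}$$

It remains to deal with the rare large values of $|r|$. By (2.8), the set $\Omega=\{z:|r(z)|>\sqrt{\eta n}\}$ has Gaussian measure at most $\eta$. Let $r_0(z)$ be the difference between $z$ and its Euclidean projection onto $tP$. Define $\tilde r=r_0$ on $\Omega$ and $\tilde r=r$ elsewhere. We still have $z-\tilde r(z)\in tP$.

The map $r_0$ is odd and 1-Lipschitz, and $E|r_0(g)|\le E|r(g)|\le\eta\sqrt n$. By Gaussian concentration,

$$\Pr\big(|\tilde r(g)|>2\sqrt{\eta n}\big)\le e^{-\eta n/2}. \tag{2.9}$$

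Let $\theta=(\ln\frac1\eta)^{-1/2}$. Then $\sqrt\eta\le\theta$ and $\eta^{1/(2p)}\le\theta\sqrt{2p}$. By (2.8) and the Cauchy–Schwarz inequality,

$$\|\langle u,\tilde r(g)\rangle\|_{L_p}\le\tfrac12\eta p+\|\langle u,r_0(g)\rangle\|_{L_{2p}}\,\eta^{1/(2p)}\le C\theta p. \tag{2.10}$$

Apply $\tilde r$ to each column of $G$, and call the resulting matrix $R$. Then $G-R\in t[P]$. If $ne^{-\eta n/2}\le e^{-\sqrt n}$, then (2.9) and (2.10) allow us to apply (F4) to $R/\theta$. Hence $\|R\|\le C\theta\sqrt n$ outside an event of probability at most $2e^{-c\sqrt n}$. On that event we use $\mathrm{dist}(G,t[P])\le\|G\|$. Since $E\|G\|^2\le Cn$,

$$E\,\mathrm{dist}(G,t[P])\le C\big(\theta+e^{-c\sqrt n/2}\big)\sqrt n.$$

To get (2.7), we choose first $\eta$ and then $n_1$, both depending only on $\delta$. $\square$

## 3 Mutually inverse matrices in two convex sets

In this section $\mathcal P_1$ and $\mathcal P_2$ are nonempty closed symmetric convex sets of matrices. We are looking for a solution of

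$$H^TT=I,\qquad T\in4\mathcal P_1,\quad H\in4\mathcal P_2. \tag{3.1}$$

We linearize this equation at $T=H=U$, where $U$ is uniform on $SO(n)$. The main step is to show that the linearized equation is solvable for *every* right-hand side of small spectral norm.

### 3.1 A property of random rotations

The dual form of this solvability is an uncertainty principle: the matrices $UM$ and $UM^T$ cannot both belong to a set of small Gaussian width. Euclidean statements of this kind go back to Kashin's theorem and to Gordon [4]; see also [14], where they are used for an iterative construction of bounded representations. We need a statement for the nuclear norm, so all ranks have to be treated together. Denote

$$\tau_r(A)=\Big(\sum_{i\ge r}\sigma_i^2(A)\Big)^{1/2}.$$

This is the Frobenius distance from $A$ to the matrices of rank less than $r$. In particular, $\tau_r$ is 1-Lipschitz.

**Lemma 5** *There is an absolute constant $C_2$ with the following property. Let $1\le r\le n/4$ and $\lambda\ge n^{-1/2}$. For any fixed matrices $A$ and $B$, with probability at least $1-2e^{-3\lambda^2nr}$,*

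$$\|U^TA-B^TU\|_F\ \ge\ \tfrac12\tau_r(A)-C_2\lambda\sqrt r\,\big(\sigma_r(A)+\sigma_r(B)\big). \tag{3.2}$$

**Proof:**
Let $\Pi_A$ and $\Pi_B$ be the orthogonal projectors of rank $n-r+1$ which annihilate the first $r-1$ right singular vectors of $A$ and $B$, respectively. Let $A'=A\Pi_A$ and $B'=B\Pi_B$. The left-hand side of (3.2) is at least

$$\varphi(U)=\|\Pi_B(U^TA-B^TU)\Pi_A\|_F=\|\Pi_BU^TA'-B'^TU\Pi_A\|_F.$$

The function $\varphi$ is Lipschitz with constant $\ell=\sigma_r(A)+\sigma_r(B)$. Since $E\,U_{ij}U_{kl}=\frac1n\delta_{ik}\delta_{jl}$, we have

$$E\varphi^2=\frac{n-r+1}n\big(\|A'\|_F^2+\|B'\|_F^2\big)-\frac2n\langle A',B'\rangle\ \ge\ \frac{n-r}n\|A'\|_F^2\ \ge\ \tfrac34\tau_r^2(A).$$

By (F6), the variance of $\varphi$ is at most $C\ell^2/n\le C\lambda^2\ell^2$. Hence $E\varphi\ge\frac12\tau_r(A)-C\lambda\ell$. It remains to apply (F6) with $s=\sqrt{3r/c}\,\lambda\ell$. $\square$

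**Lemma 6** *There is an absolute constant $\epsilon\in(0,1)$ with the following property. Let $n\ge n_0$, and let $\mathcal S$ be a nonempty bounded set of matrices with $w(\mathcal S)\le12\epsilon\sqrt n$. Then, with probability at least $0.9$, no matrix $M$ satisfies*

$$\|M\|_*=1,\qquad UM\in\mathcal S,\qquad UM^T\in\mathcal S. \tag{3.3}$$

**Proof:**
Let $\lambda=1/(120C_2)$. We assume that $n\ge\max\{4,\lambda^{-2}\}$. In this proof $r$ runs over the powers of two in $[1,n/4]$.

Take the sets $\mathcal N_j$ from (F5), and let $j(r)$ be the largest integer with $2^{j(r)}\le\lambda^2nr$. These indices are distinct, and $2^{j(r)}>\frac12\lambda^2nr$. The set $\mathcal N_{j(r)}$ contains at most $e^{2\lambda^2nr}$ ordered pairs. Hence (3.2) holds for all $r$ and all $A,B\in\mathcal N_{j(r)}$, except on an event of probability at most $\sum_r2e^{-\lambda^2nr}$. For $n\ge n_0$ this is less than $0.1$.

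Fix $U$ outside this event, and suppose that $M$ satisfies (3.3). Let $A_r$ and $B_r$ be points of $\mathcal N_{j(r)}$ nearest to $UM$ and $UM^T$, and let

$$d_r=\|A_r-UM\|_F+\|B_r-UM^T\|_F.$$

By (F5),

$$\sum_r\sqrt r\,d_r\le\frac{\sqrt2}{\lambda\sqrt n}\cdot2C_1w(\mathcal S)\le\frac{34C_1\epsilon}\lambda. \tag{3.4}$$

We now bound this sum from below. Since $U^T(UM)-(UM^T)^TU=0$, we have $\|U^TA_r-B_r^TU\|_F\le d_r$. Also, $\tau_r(A_r)\ge\tau_r(M)-d_r$. Let $r'=\lceil r/2\rceil$. Since $2r'-1\le r$, Weyl's inequality gives

$$\sigma_r(A_r)\le\sigma_{r'}(M)+\sigma_{r'}(A_r-UM)\le\sigma_{r'}(M)+\sqrt{2/r}\,\|A_r-UM\|_F,$$

and the analogous bound holds for $B_r$. Substituting these estimates into (3.2), we get

$$d_r\ge\tfrac12\tau_r(M)-\tfrac12d_r-\tfrac1{120}\big(2\sqrt r\,\sigma_{r'}(M)+\sqrt2\,d_r\big).$$

Therefore

$$\tfrac12\sum_r\sqrt r\,\tau_r(M)\ \le\ 2\sum_r\sqrt r\,d_r+\tfrac1{60}\sum_rr\,\sigma_{r'}(M). \tag{3.5}$$

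Note that $\sum_{r\le i<2r}\sigma_i(M)\le\sqrt r\,\tau_r(M)$. The largest $r$ exceeds $n/8$, so for this value $\sum_{i\ge r}\sigma_i(M)\le\sqrt n\,\tau_r(M)\le3\sqrt r\,\tau_r(M)$. Thus

$$\sum_r\sqrt r\,\tau_r(M)\ge\tfrac13.$$

Further, $r\sigma_r(M)\le2\sum_{r/2<i\le r}\sigma_i(M)$. Hence $\sum_rr\sigma_r(M)\le2$, and

$$\sum_rr\sigma_{r'}(M)\le\sigma_1(M)+2\sum_rr\sigma_r(M)\le5.$$

Now (3.5) yields $\sum_r\sqrt r\,d_r\ge\frac1{24}$. This contradicts (3.4) if $\epsilon<\lambda/(816C_1)$. $\square$

### 3.2 The correction scheme

We take $\epsilon$ from Lemma 6 and define

$$\eta=\frac{\epsilon^2}{56},\qquad\delta_0=\frac\eta{240},\qquad\mathcal A_i=\{X\in\mathcal P_i:\|X\|\le1\},\quad i=1,2.$$

Our assumption on the two sets is

$$E\,\mathrm{dist}\big(G/\sqrt n,\ \mathcal P_i\big)\le\delta_0,\quad i=1,2. \tag{3.6}$$

**Lemma 7** *Let $n\ge n_0$ and let (3.6) hold. Then, with probability at least $0.8$, the rotation $U$ has the following two properties:*

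$$\mathrm{dist}(U,3\mathcal P_i)\le\eta/2,\quad i=1,2, \tag{3.7}$$

$$\{R:\|R\|\le\epsilon\}\ \subseteq\ \{U^TD_1+D_2^TU:\ D_1\in\mathcal A_1,\ D_2\in\mathcal A_2\}. \tag{3.8}$$

**Proof:**
Consider the polar decomposition $G=V(G^TG)^{1/2}$. Its factors are independent, $V$ is uniform on $O(n)$, and $E(G^TG)^{1/2}=\alpha\sqrt n\,I$ for some $\alpha>0$. Since

$$n^2-1\le(E\|G\|_F)^2\le E\|G\|\cdot E\|G\|_*\le2\alpha n^2,$$

we have $\alpha\ge\frac13$. Note that $E[G/\sqrt n\,|V]=\alpha V$. By Jensen's inequality and (3.6), $E\,\mathrm{dist}(V,3\mathcal P_i)\le3\delta_0$. Conditioning on $\det V=1$, we get $E\,\mathrm{dist}(U,3\mathcal P_i)\le6\delta_0$. Thus (3.7) fails with probability at most $24\delta_0/\eta=0.1$.

Now let

$$\mathcal S_i=\{N:\ \|N\|_*\le1,\ \xi_{\mathcal A_i}(N)\le\epsilon\}.$$

Let $X$ be a point of $\mathcal P_i$ nearest to $G/\sqrt n$. Since $0\in\mathcal P_i$, we have $\|X\|\le2\|G\|/\sqrt n$ and $X/(1+\|X\|)\in\mathcal A_i$. Therefore, for any $N\in\mathcal S_i$,

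$$\langle G/\sqrt n,N\rangle\le\epsilon\big(1+2\|G\|/\sqrt n\big)+\mathrm{dist}(G/\sqrt n,\mathcal P_i).$$

Hence $w(\mathcal S_i)\le(5\epsilon+\delta_0)\sqrt n\le6\epsilon\sqrt n$. Both sets contain zero, so $w(\mathcal S_1\cup\mathcal S_2)\le12\epsilon\sqrt n$. By Lemma 6 and homogeneity, with probability at least $0.9$,

$$\xi_{\mathcal A_1}(UM)+\xi_{\mathcal A_2}(UM^T)\ge\epsilon\|M\|_*\quad\forall M.$$

The two sides of this inequality are the support functions of the two compact convex sets in (3.8). This proves the inclusion. $\square$

For such a rotation, consider the following scheme.

> **Scheme (3.9)**
>
> Choose $T_0\in3\mathcal P_1$ and $H_0\in3\mathcal P_2$ with $\|T_0-U\|\le\eta$ and $\|H_0-U\|\le\eta$.
>
> **For $k\ge0$ iterate:**
>
> 1. Set $R_k=I-H_k^TT_k$ and $\mu_k=3\eta\,2^{-k}/\epsilon$.
> 2. Find $D_1\in\mathcal A_1$ and $D_2\in\mathcal A_2$ with $\|U^TD_1+D_2^TU-R_k/\mu_k\|\le\epsilon/4$.
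> 3. Update $T_{k+1}=T_k+\mu_kD_1$ and $H_{k+1}=H_k+\mu_kD_2$.
>
> **end.**

**Theorem 2** *Let $n\ge n_0$, let (3.6) hold, and let $U$ satisfy (3.7) and (3.8). Then all steps of scheme (3.9) are feasible, and*

$$\|R_k\|\le\epsilon\mu_k=3\eta\,2^{-k},\quad k\ge0. \tag{3.10}$$

*The pairs $(T_k,H_k)$ belong to $4\mathcal P_1\times4\mathcal P_2$ and converge to a solution $(T,H)$ of (3.1) with $\|T-U\|\le\frac18$. If $\mathcal P_1=\mathcal P_2$, then $4\mathcal P_1$ contains an orthogonal matrix.*

**Proof:**
The starting pair exists by (3.7), and $\|R_0\|\le2\eta+\eta^2\le3\eta$. Since $\sum_k\mu_k=6\eta/\epsilon\le1$, all generated pairs belong to $4\mathcal P_1\times4\mathcal P_2$. Their components lie within distance $\eta+6\eta/\epsilon\le\epsilon/8$ of $U$.

Assume that (3.10) holds for some $k$. By (3.8), Step 2 is feasible, even with zero error. Note that

$$R_{k+1}=\big[R_k-\mu_k(U^TD_1+D_2^TU)\big]-\mu_k(H_k-U)^TD_1-\mu_kD_2^T(T_{k+1}-U).$$

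Hence $\|R_{k+1}\|\le\mu_k(\frac\epsilon4+\frac\epsilon8+\frac\epsilon8)=\epsilon\mu_{k+1}$. This proves (3.10). The increments are summable and the sets are closed, so the limit exists and solves (3.1).

Finally, let $\mathcal P_1=\mathcal P_2$. We start with $H_0=T_0$. If $H_k=T_k$, then $R_k=R_k^T$. In this case, replacing both $D_1$ and $D_2$ by their average does not increase the error in Step 2. Thus we can keep $H_k=T_k$ for all $k$, and the limit is orthogonal. $\square$

## 4 Rounding by a cross-polytope and a cube

### 4.1 Existence

Every convex body has an isotropic affine image, and affine maps preserve centroids. Therefore Theorem 1, with $\beta=b^2$, follows from the next statement.

**Theorem 3** *There is an absolute constant $b$ such that for every isotropic convex body $K\subset R^n$ there is a matrix $T$ with singular values in $[\frac78,\frac98]$ and*

$$\frac{\sqrt n}b\,TB_1\ \subseteq\ K\ \subseteq\ b\sqrt n\,TB_\infty. \tag{4.1}$$

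*Each of the two inclusions, taken separately, can be achieved with an orthogonal matrix.*

**Proof:**
If $n$ is bounded by an absolute constant, we take $T=I$ and use (F1). So we may assume that $n$ exceeds all thresholds appearing below.

By Lemmas 2 and 3, the sets $P_1(K)$ and $P_2(K)$ have $\kappa$-models with an absolute $\kappa$. Take $t=t(\kappa,\delta_0)$ from Lemma 4. Then the sets

$$\mathcal P_i=\frac t{\sqrt n}\,[P_i(K)],\quad i=1,2, \tag{4.2}$$

satisfy (3.6). Lemma 7 and Theorem 2 provide a solution $(T,H)$ of (3.1), and $T$ has the required singular values.

Let $b=4t$. The columns of $\frac{\sqrt n}bT$ belong to $K\cap(-K)$, which gives the first inclusion. Let $s\in K$. Since $0\in K$, we have $\pm s\in K-K$. The columns of $H$ belong to $\frac b{\sqrt n}P_2(K)$. Hence

$$\|T^{-1}s\|_\infty=\|H^Ts\|_\infty\le b\sqrt n, \tag{4.3}$$

which gives the second inclusion. For the last statement, apply Theorem 2 to the pairs $(\mathcal P_1,\mathcal P_1)$ and $(\mathcal P_2,\mathcal P_2)$. $\square$

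The exponents $1$ and $\infty$ in Theorem 1 cannot be changed.

**Example 1** Let $K$ be a simplex with $B_p\subseteq K\subseteq\beta B_q$, and let $\nu=\max\{0,\frac1p-\frac1q\}$. Then

$$-K\subseteq\beta B_q\subseteq\beta n^\nu B_p\subseteq\beta n^\nu K.$$

For a simplex, $-K\subseteq\mu K$ is possible only if $\mu\ge n$. Thus $\beta\ge n^{1-\nu}$, which is unbounded unless $p=1$ and $q=\infty$. $\square$

### 4.2 Consequences

In terms of support functions, Theorem 1 reads as follows.

**Corollary 1** *Let $f$ be a finite positively homogeneous convex function on $R^n$ such that $\partial f(0)$ has nonempty interior. Let $v$ be the centroid of $\partial f(0)$. Then, for some nonsingular $T$,*

$$\|T^Tx\|_\infty\le f(x)-\langle v,x\rangle\le\beta\|T^Tx\|_1\quad\forall x\in R^n.$$

As in [19], we call a set *sign-invariant* if it is preserved by all changes of signs of the coordinates. The coordinates given by Theorem 1 are suitable for all such sets at once.

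**Corollary 2** *Let $B_1\subseteq K\subseteq\beta B_\infty$. Then for every sign-invariant convex body $Q$ there is a diagonal matrix $D\succ0$ with*

$$DQ\subseteq K\subseteq\beta n\,DQ.$$

*In particular, $n^{-1/2}B_2\subseteq K\subseteq\beta n^{1/2}B_2$.*

**Proof:**
We use Lozanovskii's factorization [7]. Let $p$ maximize $\prod_is^{(i)}$ over $Q\cap R^n_+$. The optimality condition and sign-invariance give $\sum_i|s^{(i)}|/p^{(i)}\le n$ for all $s\in Q$. Also, $Q$ contains the box $[-p,p]$. Hence the diagonal matrix $D$ with entries $1/(np^{(i)})$ satisfies $\frac1nB_\infty\subseteq DQ\subseteq B_1$, and the claim follows. $\square$

Thus every convex body has an ellipsoidal rounding of radius $\beta n$ whose validity follows from $2n$ membership tests and $2n$ linear maximizations. Both quantities are optimal in order. A simplex requires radius $n$. Fewer than $n+1$ points cannot have a convex hull with nonempty interior, and fewer than $n+1$ inequalities cannot define a nonempty bounded set.

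### 4.3 Computing the rounding

The models of Section 2 are needed only for the justification of scheme (3.9). The scheme itself consists of convex problems. In this section we use the real-number model, with access to independent Gaussian random numbers.

**Theorem 4** *Let a convex body $K\subset R^n$ be given by a separation oracle, a linear optimization oracle, and two concentric balls of radii $r<R$, one contained in $K$ and the other containing it. There is a randomized algorithm which returns a pair $(v,T)$ satisfying (1.1) with an absolute constant in place of $\beta$. Its output is always correct. Its expected number of operations and oracle calls is polynomial in $n$ and $\ln\frac Rr$.*

**Proof:**
By [10], in polynomial time and with probability at least $0.9$, we can find affine coordinates in which $K=m+AK'$, where $K'$ is isotropic, $|m|\le\frac14$, and $\frac12I\preceq A\preceq2I$. We work in these coordinates and take $v=0$. If $n$ is bounded by an absolute constant, then $T=\frac14I$ is suitable by (F1). Let $n$ be large.

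By (F1), $-2m\in AP_1(K')$. Therefore

$$P_1(K)\supseteq\tfrac12AP_1(K'),\qquad P_2(K)=A^{-1}P_2(K').$$

Hence both sets have $4\kappa$-models, and the sets (4.2) satisfy (3.6) with $t=t(4\kappa,\delta_0)$.

We draw $U$ and run scheme (3.9) until $3\eta2^{-k}\le\frac1{2\sqrt n}$. This takes $O(\ln n)$ iterations. Assume that (3.7) and (3.8) hold. Then the choice of the starting pair and each Step 2 amount to minimizing a convex function with Lipschitz constant $O(1)$, up to a constant accuracy. The feasible sets are $3\mathcal P_i\cap\{\|X\|\le2\}$ and $\mathcal A_1\times\mathcal A_2$. By (F1), they contain a Frobenius ball of radius $c/\sqrt n$ about the origin and lie in one of radius $C\sqrt n$. The two oracles for $K$ give separation for $\mathcal P_1$ and $\mathcal P_2$, and the spectral norm can be approximated in polynomial time. Thus the ellipsoid method [6] solves these problems in polynomial time.

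At termination, $\|R_kx\|_\infty\le\frac12\|x\|_\infty$ for all $x$. Hence $T_k$ is nonsingular, and $T_k^{-1}=(I-R_k)^{-1}H_k^T$. As in (4.3), for any $s\in K$ we get

$$\|T_k^{-1}s\|_\infty\le2\|H_k^Ts\|_\infty\le8t\sqrt n.$$

So $T=\frac{\sqrt n}{4t}T_k$ satisfies (1.1) with the constant $32t^2$.

One attempt, stopped at its polynomial time bound, succeeds with probability at least $0.72$. We check its result by $4n$ oracle calls and repeat in case of failure. $\square$

Scheme (3.9) is a constrained form of the classical iteration behind the Graves mapping theorem [5]. What makes it applicable here is that the constant $\epsilon$ in (3.8) does not depend on the dimension.
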